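# Overfitting controls the generalization gap of the smooth calibration error

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is calibrated on its training data need not be calibrated on new data. Existing bounds on the difference involve the complexity of the model class or the stability of the algorithm, whereas experiments suggest that the ordinary generalization gap should suffice. We prove such a law for the smooth calibration error (CE). In binary classification, for every distribution, model class and penalty, the calibration gap of each predictor is at most its cross-entropy gap plus twice its optimization error, up to a factor $1+\lambda$ and an expected remainder $O((\lambda n)^{-1/2})$. Both coefficients are optimal. With three or more classes the law fails, and we prove a corrected version with the optimal dependence on label noise. For gradient boosting trees, kernel boosting and wide two-layer networks, we then bound the optimization error by overfitting itself. With small stepsizes and the best stopping time, their calibration gap is linear in the cross-entropy gap along the training path, with no margin assumption and no complexity term. The main tool is a comparison inequality of Sudakov–Fernique type for Poisson processes.

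## 1 Introduction

Predicted probabilities are useful for decisions only if they match the frequencies of the events they describe. Modern classifiers often lack this property, called calibration (Guo et al., 2017). To understand when training produces it, one can split the population calibration error into the training calibration error and a *calibration generalization gap*.

Futami and Nitanda (2025) developed this decomposition for the smooth calibration error (CE). They bound the gap by the covering numbers or the Rademacher complexity of the model class. They bound the training term by the $L_1$ norm of the functional gradient, which they show to be small for boosting and two-layer networks under a margin assumption. The training term can always be measured directly. The gap cannot, and the bound on it becomes vacuous once the class can fit random labels.

Experiments point to a different explanation. Carrell et al. (2022) found, across many architectures, that networks are nearly calibrated on their training sets and that the calibration gap stays below the ordinary generalization gap. They left open both the theory and the scope of this observation. It is not obvious why it should hold: the ordinary gap compares a single pair of averages, while calibration depends on the joint law of prediction and label.

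We prove that, for binary labels and simultaneously for all predictors $f$ in an arbitrary class,

$$
|\mathrm{smCE}(f,\mathcal D)-\mathrm{smCE}(f,S)|\le(1+\lambda)\big(\mathrm{gen}(f)+2\,\mathrm{opt}(f)\big)+R,\qquad \mathbb ER=O\big((\lambda n)^{-1/2}\big).
$$

Here $\mathrm{gen}$ is the test cross-entropy minus the training cross-entropy, and $\mathrm{opt}$ is the suboptimality of the penalized training objective. The class need not be convex or learnable. For more classes we identify an obstruction, namely probability placed on labels that rarely occur, and show that the law holds once this mass is accounted for (Section 3).

Early-stopped algorithms do not minimize an explicit objective, so they need a second argument. For the three algorithms studied by Futami and Nitanda, we construct an objective whose suboptimality is controlled by overfitting and by the remaining progress in test loss (Section 4). For gradient descent, the main step is that a small generalization gap forces runs on independent datasets to stay close.

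In short, for minimizers and for these algorithms, the overfitting that actually occurs can replace the capacity to overfit.

## 2 Preliminaries

### 2.1 Problem setting

Let $S=(Z_i)_{i=1}^n$, with $Z_i=(X_i,Y_i)$, be an i.i.d. sample from a distribution $\mathcal D$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K$. We write $P$ and $P_n$ for averages over $\mathcal D$ and $S$, and $\eta_k(x)=\Pr(Y=k\mid X=x)$. A predictor $f$ maps $\mathcal X$ to the interior of the probability simplex. When $\mathcal Y=\{0,1\}$ we identify $f$ with the probability of label 1. The sigmoid is $\sigma$, and $C$ denotes a universal constant whose value may change.

The loss is $\ell(f,(x,y))=-\log f_y(x)$, with $L(f)=P\ell(f,\cdot)$ and $L_n(f)=P_n\ell(f,\cdot)$. Fix an indexed family $\mathcal F$ of predictors with finite $L$, and a penalty $\Omega:\mathcal F\to[0,\infty)$. Both may depend on $\mathcal D$ and $n$, but not on $S$. Define

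$$
\mathrm{gen}(f)=L(f)-L_n(f),\qquad \mathrm{opt}(f)=L_n(f)+\Omega(f)-\inf_{\mathcal F}(L_n+\Omega).
$$

We use the following normalization throughout.

**Assumption 1.** Some $f_0\in\mathcal F$ has $\Omega(f_0)=0$ and $\ell(f_0,\cdot)\le B$, where $B\ge1$.

An unpenalized uniform predictor gives $B=\max(1,\log K)$. The other predictors may have unbounded loss. For measurability we take $\mathcal F$ countable. By taking limits, the results extend to families with a countable subfamily that approximates every member pointwise, in $L$ and in $\Omega$. This covers the models of Section 4.

### 2.2 Calibration metrics

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. The binary smooth CE (Kakade and Foster, 2008; Błasiok et al., 2023a) is

$$
\mathrm{smCE}(f,\mathcal D)=\sup_{h\in\mathrm{Lip}}\mathbb E\big[h(f(X))(Y-f(X))\big].
$$

For general $K$ we use the classwise version, which agrees with it when $K=2$:

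$$
\mathrm{smCE}(f,\mathcal D)=\sup_{h\in\mathrm{Lip}^K}\mathbb E\,\chi_h(f(X),Y),\qquad \chi_h(p,y)=\frac12\sum_k h_k(p_k)\big(\mathbf 1\{y=k\}-p_k\big).
$$

The training smooth CE, $\mathrm{smCE}(f,S)$, uses the empirical distribution. Our object of study is

$$
\mathrm{cgap}(f)=|\mathrm{smCE}(f,\mathcal D)-\mathrm{smCE}(f,S)|\in[0,1].
$$

## 3 Generalization of the smooth CE without uniform convergence

The proofs for this section are in Appendix A. We begin with binary labels.

**Theorem 1.** *Let $K=2$ and $\lambda\in(0,1]$, and set*

$$
R=\sup_{f\in\mathcal F}\Big\{\mathrm{cgap}(f)-(1+\lambda)\big(\mathrm{gen}(f)+2\,\mathrm{opt}(f)\big)\Big\}.
$$

*Then $\mathbb ER\le C(B+\lambda^{-1/2})/\sqrt n$. If all predictors have loss at most $B$, then with probability at least $1-\delta$,*

$$
R\le C\big(B\sqrt{\log(2/\delta)}+\lambda^{-1/2}\big)/\sqrt n .
$$

For a minimizer, any bound on the expected generalization gap therefore becomes a bound on the expected calibration gap. For example, kernel logistic regression with penalty $\alpha\|g\|_{\mathcal H}^2$ and a kernel bounded by 1 has $\mathbb E\,\mathrm{gen}\le1/(\alpha n)$ (Bousquet and Elisseeff, 2002). Theorem 1 gives $\mathbb E\,\mathrm{cgap}\le2/(\alpha n)+C/\sqrt n$, while the Rademacher bound has order $(\alpha n)^{-1/2}$.

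If the class allows cheap post-processing, the same number controls both accuracy and population calibration.

**Corollary 1.** *Let $K=2$ and $\lambda\in(0,1]$. Suppose that for every $f=\sigma(g)\in\mathcal F$ and every 1-Lipschitz $h:\mathbb R\to[-4,4]$, the predictor $\sigma(g+h\circ g)$ belongs to $\mathcal F$ and has penalty at most $\Omega(f)+c$. Then every minimizer $\hat f$ of $L_n+\Omega$ satisfies*

$$
\mathbb EL(\hat f)\le\inf_{\mathcal F}(L+\Omega)+\mathbb E\,\mathrm{gen}(\hat f),
$$

$$
\mathbb E\,\mathrm{smCE}(\hat f,\mathcal D)\le\sqrt{c/2}+(1+\lambda)\,\mathbb E\,\mathrm{gen}(\hat f)+C(B+\lambda^{-1/2})/\sqrt n .
$$

Applying the post-processing inequality of Błasiok et al. (2023b) directly to $\mathcal D$ gives only the square root of $\mathbb E\,\mathrm{gen}(\hat f)$.

With more classes, the loss on an example does not determine the prediction on it. For $r\ge1$, define the *unsupported mass*

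$$
U_r(f)=\frac1n\sum_{i=1}^n\sum_k\big(f_k(X_i)-r\,\eta_k(X_i)\big)_+ .
$$

**Theorem 2.** *For every $K\ge2$ and $r\ge1$, set*

$$
R=\sup_{f\in\mathcal F}\Big\{\mathrm{cgap}(f)-4r\big(\mathrm{gen}(f)+2\,\mathrm{opt}(f)\big)-2U_r(f)\Big\}.
$$

*Then $\mathbb ER\le C(rB+\sqrt K)/\sqrt n$. If all predictors have loss at most $B$, then with probability at least $1-\delta$ we have $R\le C(rB\sqrt{\log(2/\delta)}+\sqrt K)/\sqrt n$.*

If every label has conditional probability at least $\rho$, then $U_{1/\rho}=0$. Without that assumption we may take $r=2$. Since $(p-2q)_+\le2(\sqrt p-\sqrt q)^2$,

$$
U_2(f)\le\frac2n\sum_{i=1}^n\mathrm{KL}\big(\eta(X_i)\,\|\,f(X_i)\big).
$$

The correction is thus linear in the in-sample excess loss, with a constant independent of $K$.

**Proposition 1 (Sharpness).** *The following hold for classes with bounded loss and $\Omega=0$, with limits taken in probability as $n\to\infty$.*

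1. *If $\mathrm{cgap}\le a\cdot\mathrm{gen}+b\cdot\mathrm{opt}+o(1)$ holds for all binary problems, then $a\ge1$ and $b\ge a+1$.*
2. *For $K=3$ and each $\rho\in[0,1/18]$, there is a problem with $\eta_k\ge\rho$ in which a minimizer has $\mathrm{gen}\to\rho\log2$ and $\mathrm{cgap}\ge1/36-o(1)$.*

Thus the coefficients in Theorem 1 are optimal, and the factor $r$ in Theorem 2 has the right order. The case $\rho=0$ shows that $U_r$ cannot be omitted. The first binary example also has no classification errors on either training or test data. So the classification error, which Carrell et al. used, cannot replace the cross-entropy in a general theorem.

Both theorems follow from one result about families of statistics $\phi_h(f,z)$, $h\in H$. For a Markov kernel $Q$, write $Qv(z)=\int v(z')\,Q(z,dz')$.

**Assumption 2.** We have $|\phi_h|\le M$. There are $\kappa_0,\kappa_1\ge0$ with $\kappa=\kappa_0+\kappa_1>0$, and a Markov kernel $Q_0$ on $\mathcal Z$ that preserves $\mathcal D$, such that for all $h,f,f',z$,

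$$
\phi_h(f',z)-\phi_h(f,z)\le\kappa_0|\alpha(z)|+\kappa_1\,Q_0(\alpha_+)(z),\qquad\text{where }\alpha=\ell(f,\cdot)-\ell(f',\cdot).
$$

In words, raising the statistic at $z$ requires changing the loss at $z$ or lowering the loss on related examples. Let $N(\epsilon)$ be the covering number of $H$ for $d(h,h')=\sup_{f,z}|\phi_h-\phi_{h'}|$. Put $\epsilon_j=M2^{-j}$ and $\Gamma=\sum_{j\ge1}\epsilon_j\sqrt{\log N(\epsilon_j)}$.

**Theorem 3.** *Under Assumption 2, for $\lambda\in(0,1]$, the variable*

$$
R=\sup_{f,h}\Big\{(P_n-P)\phi_h(f,\cdot)-(1+\lambda)\kappa\big(\mathrm{gen}(f)+2\,\mathrm{opt}(f)\big)\Big\}
$$

*satisfies $\mathbb ER\le(23\,\Gamma\lambda^{-1/2}+12\kappa B+13M)/\sqrt n$. If all predictors have loss at most $B$, then $R\le\mathbb ER+(2M+6\kappa B)\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

*Proof outline.* The variable $R$ is the difference between the optimal values of two training problems, one of which has its loss perturbed by $\phi_h$. We make the sample size Poisson and compare the two values using the lemma below. To handle the supremum over $h$, we add artificial examples whose losses distinguish the elements of $H$. Their cost depends only on $\Gamma$.

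**Lemma 1 (Comparison inequality).** *Let $\Pi,\Pi'$ be Poisson processes with finite intensities $\mu,\nu$, possibly on different spaces. For $u$ in a finite set, let $a_u\in L^1(\mu)$, $b_u\in L^1(\nu)$ and $c_u\in\mathbb R$. Suppose that a Markov kernel $Q$ satisfies $\mu Q\le\nu$ and*

$$
a_u-a_v\le Q\big((b_u-b_v)_+\big)\qquad\text{for all }u,v.
$$

*Then*

$$
\mathbb E\min_u\Big\{c_u+\int a_u\,d(\Pi-\mu)\Big\}\ \ge\ \mathbb E\min_u\Big\{c_u+\int b_u\,d(\Pi'-\nu)\Big\}.
$$

## 4 Controlling the optimization error via functional gradient

In this section $K=2$. Taking $\lambda=B=1$ in Theorem 1, every algorithm with output $\hat f\in\mathcal F$ satisfies

$$
\mathbb E\,\mathrm{cgap}(\hat f)\le2\,\mathbb E\,\mathrm{gen}(\hat f)+4\,\mathbb E\,\mathrm{opt}(\hat f)+C/\sqrt n. \tag{1}
$$

We are free to choose $\mathcal F$ and $\Omega$ for the analysis. For instance, on a ball of logits of radius $A$, convexity gives $\mathrm{opt}(\sigma(g))\le2A\|\nabla L_n(g)\|_*$. The functional gradient therefore bears on the generalization of calibration as well as on its training value.

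Consider iterates $f_t=\sigma(g^{(t)})$ with stepsize $w$ and $g^{(0)}=0$. Define

$$
G_T=\frac1T+\max_{t\le T}\big|\mathbb E\,\mathrm{gen}(f_t)\big|,\qquad \Delta_T=\big(\mathbb EL(f_T)-\mathbb EL(f_{2T})\big)_+ .
$$

The first quantity measures overfitting up to time $T$. The second vanishes whenever doubling the training time does not improve the expected test loss. In particular, it vanishes at the best deterministic stopping time.

### 4.1 Case study I: Gradient boosting tree

Let $\Psi$ be a class of regression trees that contains 0, is closed under negation, and is bounded by $b$. Write $\nabla_t=(f_t(X_i)-Y_i)_{i\le n}$. We use the update of Futami and Nitanda (2025):

$$
g^{(t+1)}=g^{(t)}-w\psi_t,\qquad \psi_t\in\arg\min_{\psi\in\Psi}\big\|\tfrac w4\psi-\nabla_t\big\|^2_{L_2(S)} .
$$

**Theorem 4.** *For every distribution and every $T\ge1$,*

$$
\mathbb E\,\mathrm{cgap}(f_T)\le C\big(G_{2T}+\Delta_T+Tw^2b^2+n^{-1/2}\big).
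$$

*Proof outline.* If some ensemble of total weight $wT$ fits much better than $g^{(T)}$, then the next $T$ rounds substantially reduce the training loss. That reduction is either progress in test loss or additional overfitting. See Appendix B.

For trees of depth $m$ in dimension $d$, uniform convergence gives a term of order $wT\sqrt{2^m\log(nd)/n}$. Theorem 4 involves neither depth nor dimension. At fixed $wT$, its discretization terms $1/T$ and $Tw^2b^2$ vanish as $w\to0$.

### 4.2 Case study II: Kernel boosting

Let $k$ be a kernel with a separable reproducing kernel Hilbert space and $k(x,x)\le\Lambda$. Kernel boosting is the iteration

$$
g^{(t+1)}=g^{(t)}-\frac wn\sum_{i=1}^n\big(f_t(X_i)-Y_i\big)k(X_i,\cdot).
$$

**Theorem 5.** *If $w\le4/\Lambda$, then for every distribution and every $T\ge1$,*

$$
\mathbb E\,\mathrm{cgap}(f_T)\le C\Big(\min\big\{\sqrt{G_T},\ G_{2T}+\Delta_T\big\}+n^{-1/2}\Big). \tag{2}
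$$

*Proof outline.* Comparing runs on independent datasets gives $\mathbb E\|g^{(T)}-\mathbb Eg^{(T)}\|_{\mathcal H}^2\le4wTG_T$. The iterate is then a near-minimizer for a quadratic penalty centered at its own mean, and (1) applies. See Appendix C.

The first bound in (2) has no term for the remaining progress. At any stage of training, if the loss has generalized so far, then calibration generalizes too.

### 4.3 Case study III: Two-layer neural network

Let $g_\theta(x)=m^{-\beta}\sum_{j=1}^ms_j\varphi(\theta_j\cdot x)$ with fixed signs $s_j$ and $\|x\|\le1$. Assume that $\varphi\in C^2$, $|\varphi'|\le c_1$ and $|\varphi''|\le c_2$. We run gradient descent on $\theta$ from a fixed initialization with zero output, such as any realization of the usual symmetric initialization.

**Theorem 6.** *If $w\le(c_1^2m^{1-2\beta}/4+c_2m^{-\beta})^{-1}$ and $wT\le m^\beta/(4c_2)$, then (2) holds for every distribution.*

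Separability under the neural tangent kernel is not required. For deeper networks, Theorems 1 and 2 apply directly to global minimizers. For bounded losses they also apply, with $\mathrm{opt}=0$, to a draw from the Gibbs posterior at any temperature. Indeed, such a draw can be generated as the exact minimizer of $L_n+\Omega$ for a random countable family and penalty independent of $S$ (Maddison et al., 2014).

## 5 Related work

Futami and Nitanda (2025) and Fujisawa and Futami (2025) bound the smooth CE gap by the complexity of the class. Futami and Fujisawa (2024) use mutual information for the binned calibration error. Kulynych et al. (2022) derive generalization of calibration from differential privacy, as an instance of distributional generalization (Nakkiran and Bansal, 2020). These works control calibration through a sufficient condition for ordinary generalization. We use the ordinary gap itself, as proposed empirically by Carrell et al. (2022). Our linear dependence agrees with the overconfidence of order $d/n$ that Bai et al. (2021) found for logistic regression with Gaussian inputs. Other recent work modifies boosting to obtain multicalibration (Haimovich et al., 2026; Globus-Harris and Livni Navon, 2026), whereas we leave the algorithms unchanged.

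The closest classical idea is that adding an example to the training set cannot increase a minimizer's loss on that example. Mukherjee et al. (2006) used it to relate consistency to leave-one-out stability. It controls the expectation of one fixed Lipschitz function of the loss. It does not cover a test function chosen after seeing the data, optimization errors well above $1/n$, or the probabilities of unobserved labels.

Interpolation between infinitely divisible laws is an established method (Houdré et al., 1998; Franz and Leone, 2003), and Samorodnitsky and Taqqu (1993) gave Slepian-type inequalities for such laws. We are not aware of the one-sided kernel criterion of Lemma 1 in this literature. It plays the role of vector contraction (Maurer, 2016), and our artificial examples play the role of a chain rule (Chu and Raginsky, 2023). Those results concern symmetrized processes. We must avoid symmetrization, because the classes in Proposition 1 have Rademacher complexity bounded away from zero.

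Comparing boosting with an $\ell_1$ ball follows Zhang and Yu (2005). Localizing gradient descent around a distribution-dependent center appears in Amir et al. (2022). In our argument the radius is controlled by the generalization gap, which reverses the usual implication from stability to generalization (Hardt et al., 2016).

## 6 Conclusion and limitation

We bounded the generalization gap of the smooth CE by overfitting and optimization error, with optimal coefficients for two classes and the optimal dependence on label noise for more. For three functional gradient methods with small stepsizes, the optimization error at the best stopping time is itself bounded by overfitting.

Several limitations remain. Apart from Corollary 1, we do not show that the training smooth CE is small. The unsupported mass depends on the unknown $\eta$. The results of Section 4 hold in expectation for deterministic stopping times, and they assume exact tree fitting or, for networks, a horizon limited by the width. Finally, we do not know whether the square root in (2) is needed while the test loss is still falling.

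## References

- I. Amir, R. Livni, N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS, 2022.
- Y. Bai, S. Mei, H. Wang, C. Xiong. Don't just blame over-parametrization for over-confidence. ICML, 2021.
- J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC, 2023a.
- J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? NeurIPS, 2023b.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- A. M. Carrell, N. Mallinar, J. Lucas, P. Nakkiran. The calibration generalization gap. arXiv:2210.01964, 2022.
- Y. Chu, M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. Preprint, 2023.
- S. Franz, M. Leone. Replica bounds for optimization problems and diluted spin systems. J. Stat. Phys., 2003.
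- M. Fujisawa, F. Futami. $L_2$-regularized empirical risk minimization guarantees small smooth calibration error. arXiv:2510.13450, 2025.
- F. Futami, M. Fujisawa. Information-theoretic generalization analysis for expected calibration error. NeurIPS, 2024.
- F. Futami, A. Nitanda. Uniform convergence of the smooth calibration error and its relationship with functional gradient. arXiv:2505.19396, 2025.
- I. Globus-Harris, I. Livni Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891, 2026.
- C. Guo, G. Pleiss, Y. Sun, K. Weinberger. On calibration of modern neural networks. ICML, 2017.
- D. Haimovich, F. Linder, L. Perini, N. Tax, M. Vojnovic. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
- C. Houdré, V. Pérez-Abreu, D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. J. Fourier Anal. Appl., 1998.
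- S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. J. Comput. Syst. Sci., 2008.
- B. Kulynych, Y.-Y. Yang, Y. Yu, J. Błasiok, P. Nakkiran. What you see is what you get: Principled deep learning via distributional generalization. NeurIPS, 2022.
- C. Maddison, D. Tarlow, T. Minka. A\* sampling. NeurIPS, 2014.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- S. Mukherjee, P. Niyogi, T. Poggio, R. Rifkin. Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. Adv. Comput. Math., 2006.
- P. Nakkiran, Y. Bansal. Distributional generalization: A new kind of generalization. Preprint, 2020.
- G. Samorodnitsky, M. Taqqu. Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors. Ann. Probab., 1993.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
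- T. Zhang, B. Yu. Boosting with early stopping: Convergence and consistency. Ann. Statist., 2005.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Add independent $\mathcal N(0,\epsilon^2)$ variables to the $c_u$. It suffices to prove the inequality in this case and let $\epsilon\to0$. Minimizers are now almost surely unique, and the minimum, averaged over this noise, is a Lipschitz $C^1$ function of its arguments.

For $t\in[0,1]$, let $\Pi_t$ and $\Pi'_t$ be independent Poisson processes with intensities $t\mu$ and $(1-t)\nu$. Set

$$
X_u(t)=c_u+\int a_u\,d(\Pi_t-t\mu)+\int b_u\,d\big(\Pi'_t-(1-t)\nu\big),\qquad F(t)=\mathbb E\min_uX_u(t).
$$

Let $*$ denote the minimizing index, and put $e_v=X_v-X_*\ge0$. We differentiate the Poisson series for $F$ term by term, which is allowed because the minimum is Lipschitz and $a_u,b_u$ are integrable. Each intensity contributes the effect of inserting one point, and each compensator contributes its value at $*$:

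$$
F'(t)=\mathbb E\int\Big[\min_v(X_v+a_v)-X_*-a_*\Big]d\mu-\mathbb E\int\Big[\min_v(X_v+b_v)-X_*-b_*\Big]d\nu .
$$

Thus $F'(t)=\mathbb E[\int m_b\,d\nu-\int m_a\,d\mu]$, where

$$
m_a=\max_v(a_*-a_v-e_v),\qquad m_b=\max_v(b_*-b_v-e_v)\ge0 .
$$

For each $v$ we have $(b_*-b_v)_+\le m_b+e_v$. Since $e_v$ does not depend on the inserted point, the hypothesis gives $a_*-a_v\le Qm_b+e_v$. Hence $m_a\le Qm_b$, and

$$
\int m_a\,d\mu\le\int m_b\,d(\mu Q)\le\int m_b\,d\nu .
$$

So $F'\ge0$ and $F(1)\ge F(0)$. ∎

### A.2 Proof of Theorem 3

We may assume $\Gamma<\infty$. Put $\kappa'=(1+\lambda)\kappa$. Then

$$
R=\sup_{f,h}\Big\{(P_n-P)\phi_h(f,\cdot)-\kappa'(L+L_n+2\Omega)(f)\Big\}+2\kappa'\inf_f(L_n+\Omega)(f). \tag{3}
$$

If all losses are at most $B$, replacing one example changes (3) by at most $(2M+3\kappa'B)/n$. McDiarmid's inequality gives the deviation bound. It remains to bound $\mathbb ER$.

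**Step 1: Reductions.** Restrict the supremum in (3) to finite sets that increase to $\mathcal F$ and to a dense subset of $H$, always including $f_0$. The expectations converge by monotone convergence. Restricting the infimum as well only increases (3). So we may assume that $\mathcal F$ and $H$ are finite.

The expression in braces is at most $2M-\kappa'L(f)$, and at $f_0$ it is at least $-2M-2\kappa'B$. Delete every $f$ with

$$
L(f)>\bar L:=2B+4M/\kappa' .
$$

This leaves the supremum unchanged and can only increase the infimum. So we may also assume $L\le\bar L$ on $\mathcal F$.

**Step 2: Artificial examples.** Let $\pi_jh$ be a nearest point to $h$ in an $\epsilon_j$-net of size $N(\epsilon_j)$. Attach an independent uniform sign $s_{j,q}$ to each point $q$ of each net, and define

$$
\xi(h)=8\sum_{j\ge1}\epsilon_j\,s_{j,\pi_jh}.
$$

Since $d\le2M$, whenever $d(h,h')>0$ there is $j\ge1$ with $2\epsilon_j<d(h,h')\le4\epsilon_j$. For this $j$ we have $\pi_jh\ne\pi_jh'$. Averaging out the other levels by Jensen's inequality gives

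$$
\mathbb E\big(\xi(h)-\xi(h')\big)_+\ge4\epsilon_j\ge d(h,h'). \tag{4}
$$

For independent copies $\xi_1,\dots,\xi_m$, the sub-Gaussian maximal inequality at each level gives

$$
\mathbb E\min_h\sum_{i\le m}\xi_i(h)\ge-8\Gamma\sqrt{2m}. \tag{5}
$$

Let $\Xi$ be the law of $\xi$.

**Step 3: Comparison.** Put $p=\lambda/(2+2\lambda)\ge\lambda/4$. Let $\mu=n\mathcal D$, and let $\nu=n\mathcal D+np\,\Xi$ on the disjoint union of real and artificial examples. For $u=(f,h)$, set

$$
a_u(z)=\kappa'\ell(f,z)-\phi_h(f,z),\qquad c_u=2\kappa'n(L+\Omega)(f),
$$

$$
b_u(z)=2\kappa'\ell(f,z),\qquad b_u(\xi)=\xi(h)/p .
$$

Define

$$
Q(z,\cdot)=\frac{\kappa'+\kappa_0}{2\kappa'}\,\delta_z+\frac{\kappa_1}{2\kappa'}\,Q_0(z,\cdot)+p\,\Xi .
$$

The weights sum to 1, and $\mu Q=n(1-p)\mathcal D+np\,\Xi\le\nu$. Let $v=(f',h')$ and $\alpha=\ell(f,\cdot)-\ell(f',\cdot)$. By Assumption 2, the bound $\kappa_0\le\kappa'$, and (4),

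$$
\begin{aligned}
a_u-a_v&\le\kappa'\alpha+\kappa_0|\alpha|+\kappa_1Q_0(\alpha_+)+d(h,h')\\
&\le(\kappa'+\kappa_0)\alpha_++\kappa_1Q_0(\alpha_+)+\mathbb E\big(\xi(h)-\xi(h')\big)_+\\
&=Q\big((b_u-b_v)_+\big).
\end{aligned}
$$

So Lemma 1 applies. For $m\ge0$, define the numbers

$$
V_m=\mathbb E\min_u\Big\{c_u+\sum_{i\le m}a_u(Z_i)-nPa_u\Big\},\qquad W_m=2\kappa'\,\mathbb E\min_f\Big\{\sum_{i\le m}\ell(f,Z_i)+n\Omega(f)\Big\}.
$$

By (3), $n\,\mathbb ER=W_n-V_n$. Let $N\sim\mathrm{Poisson}(n)$. The left side of Lemma 1 is $\mathbb EV_N$. Its right side splits into a minimum over $f$ and a minimum over $h$. The latter involves a Poisson number of centered artificial examples, with mean $np$. Using (5) and Jensen's inequality,

$$
\mathbb EV_N\ge\mathbb EW_N-8\Gamma\sqrt{2n/p}\ge\mathbb EW_N-23\,\Gamma\sqrt{n/\lambda}.
$$

**Step 4: Fixed sample size.** We have $a_u\ge-M$ and $\ell\ge0$. Evaluating the previous minimizer on a new example gives the upper bounds in

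$$
-M\le V_{m+1}-V_m\le\kappa'\bar L+M,\qquad0\le W_{m+1}-W_m\le2\kappa'\bar L .
$$

Since $\mathbb E|N-n|\le\sqrt n$,

$$
W_n-V_n\le23\,\Gamma\sqrt{n/\lambda}+(3\kappa'\bar L+M)\sqrt n .
$$

Finally, $3\kappa'\bar L+M\le12\kappa B+13M$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Take $\phi_h(f,z)=h(f(x))(y-f(x))$ with $h\in\mathrm{Lip}$. Since $\mathrm{Lip}$ is closed under negation, $\mathrm{cgap}(f)\le\sup_h(P_n-P)\phi_h(f,\cdot)$.

Let $q=e^{-\ell(f,z)}$ be the probability given to the observed label. Then $\phi_h$ equals $h(q)(1-q)$ if $y=1$, and $-h(1-q)(1-q)$ if $y=0$. Its derivative in $q$ has magnitude at most $2-q$ almost everywhere. Its derivative in $\ell$ therefore has magnitude at most $q(2-q)\le1$. So Assumption 2 holds with $M=\kappa_0=1$ and $\kappa_1=0$.

The sup-norm metric entropy of $\mathrm{Lip}$ is at most $C/\epsilon$ (Wainwright, 2019, Chapter 5), so $\Gamma\le C$. Theorem 3 now gives Theorem 1. ∎

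For Corollary 1, the first inequality follows from $\mathbb E\inf(L_n+\Omega)\le\inf(L+\Omega)$. For the second, Błasiok et al. (2023b) show that every distribution and every logit $g$ satisfy

$$
2\,\mathrm{smCE}(\sigma(g),\mathcal D)^2\le L(\sigma(g))-\inf_hL\big(\sigma(g+h\circ g)\big),
$$

where $h$ ranges over the 1-Lipschitz maps from $\mathbb R$ to $[-4,4]$. Apply this to the empirical distribution. By optimality of $\hat f$, the right side is at most $c$. Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 2

On sub-probability vectors, $\chi_h(\cdot,y)$ is bounded by 1 and is 1-Lipschitz in the $\ell_1$ norm. Also $|\chi_h-\chi_{h'}|\le\max_k\|h_k-h'_k\|_\infty$.

Fix $x$. For a probability vector $p$, define $\bar p_k=\min(p_k,r\eta_k(x))$ and $u(p)=1-\sum_k\bar p_k=\|p-\bar p\|_1$. With $p=f(x)$, set

$$
\phi_h(f,(x,y))=\chi_h(\bar p,y)-u(p).
$$

Then $\chi_h(p,y)-2u(p)\le\phi_h\le\chi_h(p,y)$, and therefore

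$$
\mathrm{cgap}(f)\le\sup_h(P_n-P)\phi_h(f,\cdot)+2U_r(f).
$$

For $p'=f'(x)$,

$$
\begin{aligned}
\phi_h(f',z)-\phi_h(f,z)&\le\|\bar p'-\bar p\|_1+\sum_k(\bar p'_k-\bar p_k)\\
&=2\sum_k(\bar p'_k-\bar p_k)_+\le2r\sum_k\eta_k(x)\Big(\log\frac{p'_k}{p_k}\Big)_+ .
\end{aligned}
$$

The last step holds because $s\mapsto\min(e^s,r\eta_k)$ is nondecreasing and $r\eta_k$-Lipschitz.

Let $Q_0$ keep $x$ and redraw the label from $\eta(x)$. This kernel preserves $\mathcal D$, and the last expression equals $2rQ_0(\alpha_+)(z)$. So Assumption 2 holds with $\kappa_0=0$, $\kappa_1=2r$ and $M=2$. Since $\log N(\epsilon)\le CK/\epsilon$, we have $\Gamma\le C\sqrt K$. Apply Theorem 3 with $\lambda=1$. ∎

### A.5 Proof of Proposition 1

Let $A$ range over the finite unions of dyadic intervals in $[0,1]$ of total length at most $1/n$. These sets can pick out any subset of $n$ distinct points.

**Part 1.** Let $X$ be uniform on $[0,1]$ and $Y=1$. The smooth CE is then the mean of $1-f$, under both $\mathcal D$ and $S$. Let $f_A=q$ on $A$ and $f_A=p$ elsewhere. If $A$ covers the sample, then

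$$
\mathrm{cgap}(f_A)\to|q-p|,\qquad\mathrm{gen}(f_A)\to\log(q/p),\qquad\mathrm{opt}(f_A)=\big(\log(p/q)\big)_+ .
$$

Taking $p=e^{-t}$ and $q=e^{-t^2}$, and letting $t\downarrow0$, forces $a\ge1$. Exchanging $p$ and $q$ forces $b-a\ge1$.

**Part 2.** Let $X=(U,V)$ be uniform on $[0,1]\times\mathbb Z_3$. Let $Y$ equal $V,V+1,V+2$ with probabilities $1-2\rho,\rho,\rho$. When $U\notin A$, let $f_A$ assign probabilities $1/3,1/2,1/6$ to these labels. When $U\in A$, let it be uniform.

Choose $A$ to contain exactly those $U_i$ with $Y_i\ne V_i+1$. This minimizes the loss on every training example, and $\mathrm{gen}(f_A)\to\rho(\log6-\log3)=\rho\log2$.

The tests $h_k(v)=-|v-1/3|$ give $\mathrm{smCE}(f_A,\mathcal D)\ge1/18-\rho/6-o(1)$. The uniform predictor has training smooth CE $o(1)$. On the sample, $f_A$ differs from it on a fraction $\rho+o(1)$ of the points, each time by $1/3$ in $\ell_1$. Hence $\mathrm{smCE}(f_A,S)\le\rho/3+o(1)$, and

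$$
\mathrm{cgap}(f_A)\ge\frac1{18}-\frac\rho2-o(1)\ge\frac1{36}-o(1).\qquad∎
$$

## B Proof for the gradient boosting tree

Let $\mathcal F=\{\sigma(g):g\in wT\,\mathrm{conv}(\Psi)\}$ and $\Omega=0$. This family contains $f_T$ and the constant $1/2$. Write

$$
e_t=L_n(f_t)-\inf_{\mathcal F}L_n,\qquad\gamma_t=\sup_{\psi\in\Psi}\langle\nabla_t,\psi\rangle_{L_2(S)}\ge0 .
$$

The loss is $1/4$-smooth in the logit, and $\psi_t$ maximizes $w\langle\nabla_t,\psi\rangle-w^2\|\psi\|^2/8$ over $\Psi\ni0$. Hence

$$
e_t-e_{t+1}\ge\max\{0,\ w\gamma_t-w^2b^2/8\}.
$$

Since $g^{(t)}\in wt\,\mathrm{conv}(\Psi)$, convexity of the loss and symmetry of $\Psi$ give $e_t\le w(t+T)\gamma_t$. For $T\le t<2T$ it follows that $e_{2T}\le e_t\le3wT\gamma_t$. Summing over these $t$,

$$
e_T-e_{2T}\ge e_{2T}/3-Tw^2b^2/8 .
$$

Rearranging,

$$
\mathrm{opt}(f_T)=e_T\le4\big(L_n(f_T)-L_n(f_{2T})\big)+\tfrac38Tw^2b^2 .
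$$

Because $L_n=L-\mathrm{gen}$, any iterative algorithm satisfies

$$
\mathbb E\big[L_n(f_T)-L_n(f_{2T})\big]\le\Delta_T+2G_{2T}. \tag{6}
$$

Substituting into (1) proves Theorem 4. ∎

## C Proofs for kernel boosting and the two-layer neural network

### C.1 Common setting

Both algorithms have the form $\theta_{t+1}=\theta_t-w\nabla_t$ on a separable Hilbert space, where now $\nabla_t=\nabla_\theta L_n(\theta_t)$. In both, $L_n(\theta_0)=\log2$ and

$$
-\omega I\preceq\nabla^2L_n\preceq w^{-1}I,\qquad\omega wT\le1/4 .
$$

For kernel boosting, $\theta=g$ and $\omega=0$, and the Hessian is at most $(\Lambda/4)I$. For the network,

$$
\nabla^2\ell=\sigma'(g_\theta)\nabla g_\theta\nabla g_\theta^\top+(\sigma(g_\theta)-y)\nabla^2g_\theta ,
$$

with $\|\nabla g_\theta\|^2\le c_1^2m^{1-2\beta}$ and $\|\nabla^2g_\theta\|\le c_2m^{-\beta}=:\omega$.

The Hessian bounds give, for every $u$,

$$
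L_n(\theta_t)-L_n(u)\le\langle\nabla_t,\theta_t-u\rangle+\tfrac\omega2\|\theta_t-u\|^2, \tag{7}
$$

$$
L_n(\theta_{t+1})\le L_n(\theta_t)-\tfrac w2\|\nabla_t\|^2,\qquad\text{and hence}\qquad w\sum_t\|\nabla_t\|^2\le2 . \tag{8}
$$

### C.2 Overfitting bounds the variance of the iterates

Let $\theta'_t$ be the run on an independent sample, with empirical loss $L'_n$ and gradients $\nabla'_t$. Put $v_t=\mathbb E\|\theta_t-\theta'_t\|^2$. Applying (7) to each run, with the other run as $u$, gives

$$
-\langle\nabla_t-\nabla'_t,\theta_t-\theta'_t\rangle\le L_n(\theta'_t)-L_n(\theta_t)+L'_n(\theta_t)-L'_n(\theta'_t)+\omega\|\theta_t-\theta'_t\|^2 .
$$

By independence, the four loss terms have total expectation $2\,\mathbb E\,\mathrm{gen}(f_t)$, and $\mathbb E\|\nabla_t-\nabla'_t\|^2\le2\,\mathbb E\|\nabla_t\|^2$. Expanding the update,

$$
v_{t+1}\le(1+2\omega w)v_t+4w\,\mathbb E\,\mathrm{gen}(f_t)+2w^2\,\mathbb E\|\nabla_t\|^2 .
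$$

With $v_0=0$ and (8), this yields $v_T\le4e^{1/2}wTG_T$. Writing $\bar\theta=\mathbb E\theta_T$,

$$
\mathbb E\|\theta_T-\bar\theta\|^2=v_T/2\le4wTG_T . \tag{9}
$$

### C.3 Proofs of Theorems 5 and 6

For a real number $\tau\in(0,T]$, let $\mathcal F$ be indexed by all parameters $\theta$, with the deterministic penalty

$$
\Omega(\theta)=\|\theta-\bar\theta\|^2/(w\tau).
$$

Adjoin a separate copy $f_0$ of the constant $1/2$, with penalty 0, so that Assumption 1 holds with $B=1$.

Suppose that a random variable $D\ge0$ satisfies

$$
L_n(\theta_T)-L_n(u)\le D+\frac{\|\theta_T-u\|^2}{2w\tau}\qquad\text{for all }u . \tag{10}
$$

The last term is at most $\Omega(\theta_T)+\Omega(u)$. Also $L_n(\theta_T)\le\log2$, which handles the comparison with the adjoined constant. Therefore $\mathrm{opt}(f_T)\le D+2\Omega(\theta_T)$, and (9) gives

$$
\mathbb E\,\mathrm{opt}(f_T)\le\mathbb ED+8(T/\tau)G_T . \tag{11}
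$$

We establish (10) in two ways.

**The bound $\sqrt{G_T}$.** We may assume $G_T\le1$, since $\mathrm{cgap}\le1$. We have $\nabla_{t+1}=(I-w\bar H_t)\nabla_t$, where $\bar H_t$ is the average Hessian along the step. So $\|\nabla_{t+1}\|\le(1+\omega w)\|\nabla_t\|$, and by (8),

$$
\|\nabla_T\|^2\le e^{1/2}\min_{t<T}\|\nabla_t\|^2\le4/(wT).
$$

By (7) and Young's inequality,

$$
L_n(\theta_T)-L_n(u)\le w\tau\|\nabla_T\|^2+\Big(\frac1{4w\tau}+\frac\omega2\Big)\|\theta_T-u\|^2 .
$$

Since $\omega\le1/(4w\tau)$, (10) holds with $D=4\tau/T$. Taking $\tau=T\sqrt{G_T}$ in (11) gives $\mathbb E\,\mathrm{opt}(f_T)\le12\sqrt{G_T}$.

**The bound $G_{2T}+\Delta_T$.** Combining (7) and (8),

$$
\|\theta_{t+1}-u\|^2\le(1+\omega w)\|\theta_t-u\|^2-2w\big(L_n(\theta_{t+1})-L_n(u)\big).
$$

Suppose that $\zeta=L_n(\theta_{2T})-L_n(u)$ is positive. The training loss is nonincreasing, so iterating over $T\le t<2T$ gives

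$$
0\le e^{1/4}\|\theta_T-u\|^2-2wT\zeta .
$$

Thus $\zeta\le\|\theta_T-u\|^2/(wT)$, which is also true when $\zeta\le0$. So (10) holds with $\tau=T/2$ and $D=L_n(\theta_T)-L_n(\theta_{2T})$. By (6), (11) and $G_T\le2G_{2T}$,

$$
\mathbb E\,\mathrm{opt}(f_T)\le\Delta_T+34\,G_{2T}.
$$

Substituting each of the two bounds into (1) proves (2). ∎
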